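# Order-statistic copulas of fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of Baker's copula is a sample size. It is asked here whether the order must be a whole number, and the answer is found to depend on the dimension. The bivariate copula continues to every real order $\nu>0$, whereas the trivariate copula continues to no fractional order. If only the bivariate marginals are prescribed, a fractional order $\nu>1$ can be used up to a finite dimension. This dimension is shown to be asymptotic to $\prod_{j\le\lceil\nu\rceil}(\nu+j)/|\nu-j|$, both as $\nu$ grows and as it approaches an integer. Hence the order beyond which every value is admissible for $p$ variables is asymptotic to $\log_4p$.

## 1. Introduction

A family of copulas is most convenient when it has a continuous parameter and extends to any number of variables. The copulas of Baker [1] have the second property, but are indexed by an integer. In [2] a continuous parameter is obtained by mixing over that integer. The present paper lets the integer itself vary continuously, and finds how many variables can then be accommodated.

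The construction is as follows. Sort $p$ independent uniform samples of size $n$, choose one rank at random, and report the $p$ order statistics of that rank. For a general order $\nu$ write $m=\nu-1$ and $\bar u=1-u$, and introduce the beta densities
$$b_s(u)=\nu\binom ms u^s\bar u^{\,m-s},\qquad -1<s<\nu .$$
When $\nu=n$, each pair of reported variables has the density
$$c_n(u,v)=\frac1n\sum_{s=0}^{n-1}b_s(u)b_s(v).\tag{1}$$
Its correlation is studied in [3] and its total positivity in [4]. It is also the kernel of the Bernstein–Durrmeyer operator, whose eigenfunctions are Legendre polynomials [5]. Distributions with polynomial eigenfunctions are treated in [6–8], and the bivariate family of section 2 is a special case of Bochner's construction [6]. Its connection with fractional sample sizes does not seem to have been pursued.

Whether a given bivariate law can be shared by all pairs among $p$ variables is a finite extendibility problem [9, 10]. Nonnegativity of variances gives a well-known necessary condition, which is in general not sufficient. Kuna, Lebowitz and Speer [11] give sufficient conditions for the related point process problem. These apply near independence, and leave a gap between the upper and lower bounds. The model for our question is Gindikin's theorem [12], by which a $p\times p$ Wishart matrix can have a fractional number of degrees of freedom only when that number exceeds $p-1$.

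The new results are Theorems 1 and 2 of section 3. The second shows that the variance condition is asymptotically sufficient for Baker's family, even though large orders are far from independence. Sections 4 and 5 contain its proof.

## 2. The bivariate copula

### 2.1 Density and random variable generation

Let $\nu>0$. Take unit vectors $\mathbf x,\mathbf y\in\mathbb R^3$ with a rotation-invariant joint law, such that $B=(1+\mathbf x\cdot\mathbf y)/2$ has density $\nu t^{\nu-1}$ on $(0,1)$. The rescaled heights $U=(1+\mathbf x_3)/2$ and $V=(1+\mathbf y_3)/2$ are uniform. Their copula $C_\nu$ has density
$$c_\nu(u,v)=\frac{\nu}{2\pi}\int_0^{2\pi}\left|\sqrt{uv}+e^{i\varphi}\sqrt{\bar u\bar v}\right|^{2m}d\varphi .\tag{2}$$
Put $z=uv/(\bar u\bar v)$. For $z<1$, Parseval's formula gives
$$c_\nu(u,v)=\nu(\bar u\bar v)^m\sum_{k\ge0}\binom mk^2z^k,\tag{3}$$
and the case $z>1$ follows from $c_\nu(u,v)=c_\nu(\bar u,\bar v)$. For integer orders this is (1).

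No sorting is needed to generate a pair. With $U$, $B$ and a uniform angle $\varphi$ independent, take
$$V=UB+\bar U\bar B+2\sqrt{U\bar UB\bar B}\,\cos\varphi .$$

### 2.2 Measures of association

Let $R_k(u)=P_k(1-2u)$, where $P_k$ is the Legendre polynomial. By the Funk–Hecke formula,
$$\mathrm E\{R_k(V)\mid U\}=\lambda_kR_k(U),\qquad \lambda_k=\int_0^1\nu t^{\nu-1}P_k(2t-1)\,dt=\prod_{j=1}^k\frac{\nu-j}{\nu+j}.\tag{4}$$
All mixed moments are therefore rational in $\nu$. A rational function is determined by its values at the positive integers, so $C_\nu$ is the only continuation of (1) with this property.

Spearman's correlation is $\lambda_1=(\nu-1)/(\nu+1)$. Since $B\to0$ as $\nu\to0$ and $B\to1$ as $\nu\to\infty$, the family runs from the lower Fréchet bound, through independence at $\nu=1$, to the upper bound.

## 3. Multivariate models

### 3.1 The full multivariate copula

With $(x)_a$ the rising factorial, the mixed moments of the $p$-variate copula of order $n$ are
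$$\mathrm E\prod_iU_i^{a_i}=\frac1n\sum_{k=1}^n\prod_i\frac{(k)_{a_i}}{(n+1)_{a_i}} .$$
These too are rational in $n$, so they can be evaluated at any $\nu>0$.

**Theorem 1.** *For $p\ge3$, the continued moments belong to a distribution on $[0,1]^p$ if and only if $\nu$ is an integer.*

*Proof.* It is enough to take $p=3$. The $k$th of $n$ uniform order statistics satisfies $\mathrm E(1-wU)^{-n-1}=(1-w)^{-k}$ for small $w$. Averaging the cube over $k$ gives, for integer $\nu$,
$$\mathrm E\prod_{i=1}^3(1-wU_i)^{-\nu-1}=\frac{(1-w)^{-3\nu}-1}{\nu\{1-(1-w)^3\}} .$$
The Taylor coefficients on both sides are rational in $\nu$, so any distribution with the continued moments satisfies this identity near $w=0$. The left side is analytic off $[1,\infty)$. The right side has a pole at $1-w=e^{2\pi i/3}$ unless $e^{-2\pi i\nu}=1$. ∎

### 3.2 Copulas with given bivariate marginals

We now ask for less. Let $p^*(\nu)$ be the largest $p$ for which some $p$-variate copula has all its bivariate marginals equal to $C_\nu$. For integer orders $p^*=\infty$. For other orders put
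$$K=\lceil\nu\rceil,\qquad \delta=K-\nu,\qquad N=\prod_{j=1}^K\frac{\nu+j}{|\nu-j|},\qquad \epsilon=1/N .$$
By (4), $|\lambda_k|$ decreases with $k$, and the first negative eigenvalue is $\lambda_K=-\epsilon$.

**Theorem 2.** *For every non-integer $\nu>0$ we have $p^*(\nu)\le N+1$. Along every sequence of non-integers $\nu>1$ for which $N\to\infty$,*
$$p^*(\nu)/N\to1 .$$

The upper bound is the variance condition
$$0\le(2K+1)\,\mathrm E\Big\{\sum_{i=1}^pR_K(U_i)\Big\}^2=p-p(p-1)\epsilon .$$
The lower bound is proved in the next two sections.

### 3.3 Consequences

The duplication formula gives, uniformly in $\delta$,
$$p^*(\nu)\sim N=\frac{\Gamma(\nu+K+1)\,|\Gamma(-\delta)|}{\Gamma(\nu)\Gamma(\nu+1)}\sim|\Gamma(-\delta)|\,(2\nu)^\delta\sqrt{\nu/\pi}\;4^\nu\qquad(\nu\to\infty).$$
At half-integers this is $2\sqrt2\,\nu4^\nu$.

Since $|\Gamma(-\delta)|$ is of order $1/\{\delta(1-\delta)\}$, the minimum of $N$ over $K-1<\nu<K$ is of order $4^K\sqrt K\log K$. Let $\nu_p$ be the least number such that every larger order is admissible for $p$ variables. Then
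$$\nu_p=\log_4\frac{p}{\sqrt{\log p}\,\log\log p}+O(1).$$
The corresponding Wishart threshold is $p-1$.

Below this threshold, each integer is surrounded by a window of admissible orders. Fix $n\ge2$ and let $\nu=n+x/p$. For large $p$ this order is admissible if
$$-n\binom{2n}n<x<n(2n+1)\binom{2n}n,$$
and inadmissible if $x$ lies outside the closed interval. This follows from Theorem 2 on expanding $N$ about $\nu=n$.

## 4. Approximation by a finite mixture

By passing to subsequences, we may suppose that $\nu$ tends either to an integer or to infinity. All statements refer to sufficiently late terms of the sequence. Put
$$L=\log N,\qquad\tau=\epsilon^{10},\qquad J=[\tau,1-\tau].$$
Since $N>(2K-1)!/(K-1)!^2\ge4^{K-1}$, we have $\nu\le L$ and $4^{-m}\ge\epsilon$.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le L^CY$ for a constant $C$. The symbol $\partial$ denotes the derivative with respect to the logit of an argument, and $(g\otimes g)(u,v)=g(u)g(v)$.

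The size of $c_\nu$ is measured by
$$\kappa(u,v)=\left(\sqrt{uv}+\sqrt{\bar u\bar v}\right)^{2m}=\cos^{2m}(\arcsin\sqrt u-\arcsin\sqrt v).$$
This decreases as $u$ and $v$ move apart, and $|\partial\log\kappa|\le m$. For $a,b\ge0$ and $0\le\varphi\le\pi$ we have $(a+b)(1-\varphi/\pi)\le|a+be^{i\varphi}|\le a+b$. Hence (2) gives
$$\kappa/2\le c_\nu\le\nu\kappa .\tag{5}$$

**Lemma 1.** *There is a mixture $c^+=\sum_j\omega_j\,g_j\otimes g_j$ of at most $K$ terms, with $\omega_j>0$ and $\sum\omega_j\le1$, such that, with $\Delta=c_\nu-c^+$:*

*(a) each $g_j$ is a unimodal or monotone probability density, with $g_j(u)\lesssim(u\bar u)^{-1/L}$ and $|\partial\log g_j|\lesssim1$, and $g_j\otimes g_j\lesssim\kappa$ on $J^2$;*

*(b) $|\Delta|+|\partial\Delta|\lesssim\epsilon\kappa$ almost everywhere on $J^2$;*

*(c) as an operator on $L^2[0,1]$, $\Delta\ge-(1+o(1))\epsilon$.*

The four subsections below prove this.

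### 4.1 Orders near an integer

Let $\nu\to n$. Then $d=|\nu-n|$ is of order $\epsilon$. Take $c^+=(1-C_0d)c_n$, with the components in (1) and a large constant $C_0$.

The eigenvalues of $\Delta$ are nonnegative for $k<n$, and equal $\lambda_k\ge-\epsilon$ for $k\ge n$. This is (c).

On $J^2$, replacing $m$ by $n-1$ changes $\kappa$ and $(\bar u\bar v)^m$ by factors $1+O(dL)$. This gives (a). The coefficients in (3) change by $O(d)$ for $k<n$, and are $O(d^2k^{-2m-2})$ for $k\ge n$. So the series and its derivative with respect to $\log z$ change by $O(d)$, uniformly for $z\le1$. This includes $n=1$, where $m=d$. Thus (b) holds for $z\le1$, and by symmetry everywhere.

### 4.2 Large orders: the quadrature rule

Now let $\nu\to\infty$. We replace the average over ranks in (1) by a Gaussian quadrature rule. Taking the nodes from a critical eigenvector is an idea also used for exponential sums [13].

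For a polynomial $F(s)=S(s)-S(s+1)$ define
$$\mathcal LF=\{S(0)-S(\nu)\}/\nu .$$
At integer orders this is the average of $F$ over $s=0,\dots,m$.

Let $t_k(s)=\int R_kb_s$. It is obtained from $R_k(u)$ by replacing $u^a$ with $(s+1)_a/(\nu+1)_a$. It is therefore a polynomial of degree $k$, with leading coefficient $(-1)^k\binom{2k}k/(\nu+1)_k$, and
$$t_k(-1)=1,\qquad t_k(m-s)=(-1)^kt_k(s).$$
By (1) and (4),
$$\mathcal L(t_kt_l)=\lambda_k1_{k=l}/(2k+1)$$
for integer orders, and hence by rationality for all orders. These are the discrete Chebyshev polynomials. With $y=m-2s$, the facts just listed determine their recurrence:
$$(2k+1)\,y\,t_k=(k+1)(\nu+k+1)t_{k+1}+k(\nu-k)t_{k-1}.\tag{6}$$

The functional $\mathcal L$ is positive definite on polynomials of degree below $K$. So $t_K$ has real zeros $s_0<\dots<s_{K-1}$, and there are weights $\omega_j>0$ for which $\mathcal GF=\sum\omega_jF(s_j)$ equals $\mathcal LF$ through degree $2K-1$. The rule is symmetric about $m/2$.

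The numbers $m-2s_j$ are the eigenvalues of the $K\times K$ matrix defined by (6). This matrix is nonnegative and irreducible. Its row sums are $\nu+1$, except for the last, which is smaller. By the Perron–Frobenius theorem, $-1<s_j<\nu$, and $x_k=t_k(s_0)$ is positive for $k<K$. We take $g_j=b_{s_j}$.

Put $\tilde x_k=x_k/\lambda_k$. Summing (6) gives
$$k(\nu+k)\lambda_k(\tilde x_k-\tilde x_{k-1})=-2s_0\sum_{i<k}(2i+1)x_i .$$
At $k=K$ the left side is $K(\nu+K)\epsilon\tilde x_{K-1}>0$, so $s_0<0$. The right side then increases with $k\le K$, and therefore
$$0\le\tilde x_k-\tilde x_{k-1}\le\frac{2K\epsilon}{k\lambda_k}\,\tilde x_{K-1}\qquad(1\le k<K).$$
Now $\epsilon/\lambda_{K-i}=O(K^{-i})$ for $i=1,2,3$, and $\lambda_k\ge\lambda_{K-3}$ for smaller $k$. Summing from $\tilde x_0=1$, we obtain
$$1\le\tilde x_k\le1+O(1/K)\quad(k<K),\qquad |s_0|=O(K^2\epsilon).\tag{7}$$

In particular all nodes lie within $1/(2L)$ of $[0,m]$. Stirling's formula then gives $g_j(u)\le C\nu(u\bar u)^{-1/L}$. Also $\partial\log g_j=s_j-mu$, and
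$$g_j(u)g_j(v)=\kappa(u,v)\,g_j(u^*)^2,$$
where the logit of $u^*$ is the mean of the logits of $u$ and $v$. This proves (a).

### 4.3 Large orders: the relative error

By symmetry we may take $\tau^2\le z\le1$. Set
$$F(s)=\binom ms^2z^s,\qquad S(\sigma)=\sum_{l\ge0}F(\sigma+l).$$
The terms are $O(l^{-2\nu})$ locally uniformly, so $S$ is entire. Since $S(\nu)=0$, equation (3) gives $\Delta=\nu(\bar u\bar v)^m\,\mathcal DS$, where
$$\mathcal DS=S(0)-S(\nu)-\nu\sum_j\omega_j\{S(s_j)-S(s_j+1)\}.$$

The functional $\mathcal D$ annihilates polynomials of degree at most $2K$. Its value on $\sigma^{2K+1}$, computed from $\mathcal L(t_K^2)$, is
$$\gamma=\nu\epsilon\,(\nu+1)_K^2\binom{2K}K^{-2},\qquad 0<\gamma\le\nu\epsilon\,K!^2 .$$
It involves only $2K+2$ points. These must therefore be distinct, and $\mathcal D$ is $\gamma$ times their divided difference:
$$\mathcal DS=\frac\gamma{2\pi i}\oint\frac{S(\sigma)}{Q(\sigma)}\,d\sigma,\qquad Q(\sigma)=\sigma(\sigma-\nu)\prod_j(\sigma-s_j)(\sigma-s_j-1).\tag{8}$$
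The coefficients of a divided difference alternate in sign, so $s_0<0<s_1<s_0+1<s_2<\cdots$. Thus $s_j<j$, and by symmetry $s_j>j-\delta$.

Let $q=z^{1/4}$ and $\alpha_0+i\beta_0=iq/(1+iq)$, so that $0<\beta_0\le1/2$. In (8) use the rectangle with sides
$$\operatorname{Re}\sigma=-1/L,\qquad\operatorname{Re}\sigma=\nu+1,\qquad\operatorname{Im}\sigma=\pm(\nu\beta_0+1).$$
It is enough to estimate on the upper half. Let $\zeta=\alpha+i\beta$ be the point of $[0,1]+i[0,\beta_0]$ nearest to $\sigma/\nu$. Either $\beta=\beta_0$ or $\alpha\in\{0,1\}$. Write
$$H(\alpha,\beta)=\operatorname{Re}\{-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)\}.$$

The zeros of $Q$ are two copies of $0,1,\dots,K$, each displaced by at most 1. They lie at distance at least $1/(2L)$ from the contour. Comparison of a sum with an integral gives
$$\log|Q(\sigma)|\ge2\int_0^\nu\log|\nu\zeta-t|\,dt-O(\log L)=2\nu\{\log\nu-1-H(\alpha,\beta)+\pi\beta\}-O(\log L).$$

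We have $z^{-1/L}\le e^{20}$. So, by Stirling's formula, each term of $S(\sigma)$ with $\operatorname{Re}(\sigma+l)\le\nu+1$ is
$$\lesssim\exp[\nu\{2H(\alpha',\beta)+\alpha'\log z\}]\quad\text{for some }\alpha'\in[\alpha,1].$$
For the later terms, $|F(s+1)/F(s)|\le1-\nu/(3\operatorname{Re}s)$ when $\operatorname{Re}s\ge\nu$. They therefore cost only a further power of $\nu$, even after multiplication by $|s|$. Hence
$$|\mathcal DS|+|z\,\partial_z\mathcal DS|\lesssim\epsilon\max e^{\nu\Psi},\qquad \Psi=2H(\alpha,\beta)+2H(\alpha',\beta)+\alpha'\log z-2\pi\beta .$$

We claim that $\Psi\le2\log(1+\sqrt z)$. The function $H$ is harmonic, and $H_{\alpha\alpha}=-\operatorname{Re}[1/\{\zeta(1-\zeta)\}]<0$ in the strip. So it is concave in $\alpha$ and convex in $\beta$. It is also symmetric about $\alpha=1/2$.

- If $\beta=\beta_0$, replacing both $\alpha$ and $\alpha'$ by $\min(\alpha',1/2)$ does not decrease $\Psi$. The concave function $4H(\alpha,\beta_0)+\alpha\log z-2\pi\beta_0$ is stationary at $\alpha_0$. Its value there is $4\log|1+iq|=2\log(1+\sqrt z)$.
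- If $\alpha\in\{0,1\}$, convexity in $\beta$ leaves only $\beta=0$ to be checked. There $\Psi=2H(\alpha',0)+\alpha'\log z$, whose maximum is again $2\log(1+\sqrt z)$.

Since $(\bar u\bar v)^m(1+\sqrt z)^{2m}=\kappa$, this proves (b).

### 4.4 Large orders: the lowest eigenvalue

Put $M_{kl}=\mathcal G(t_kt_l)$. On the nodes we have $t_K=0$ and
$$t_l=\sum_{k<K}(2k+1)M_{kl}\,t_k/\lambda_k .\tag{9}$$
Use the orthonormal Legendre basis, split into $k<K$, $k=K$ and $k>K$. Then
$$\Delta=\begin{pmatrix}0&0&-T^{\top}\\0&-\epsilon&0\\-T&0&\Lambda_+-T\Lambda_-^{-1}T^{\top}\end{pmatrix},\qquad T_{lk}=\sqrt{(2k+1)(2l+1)}\,M_{kl},$$
where $\Lambda_-$ and $\Lambda_+$ are diagonal with entries $\lambda_k$. We have $\|\Lambda_+\|=O(\epsilon/K)$ and $\|\Lambda_-^{-1}\|\le1/(K\epsilon)$. So (c) will follow from $\|T\|\le(1+O(1/K))\epsilon$, which we prove by Schur's test.

Let $\mathcal P$ be the cone of nonnegative combinations of $t_0,\dots,t_{K-1}$, regarded as functions on the nodes. By (6) it is closed under multiplication by $y$. For $l\ge K$, equation (6) expresses $t_{l+1}$ as a positive combination of $yt_l$ and $t_{l-1}$. Hence every $t_l$ lies in $\mathcal P$, and all entries of $T$ are nonnegative. Put $a_l=1/\{l(l+1)\}$.

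*Row sums.* Evaluating (9) at $s_0$ and using (7) gives $\sum_{k<K}(2k+1)M_{kl}\le x_l$. By (6), $x_{K+1}\le\epsilon\tilde x_{K-1}$. Also
$$(l+1)(\nu+l+1)a_{l+1}-l(l-\nu)a_{l-1}=m\Big(\frac1{l-1}+\frac1{l+2}\Big)\ge(2l+1)\,m\,a_l .$$
Compare this with (6) at $y=m+2|s_0|$. The running maximum of $x_l/a_l$ grows by a factor of at most $1+4|s_0|/l$ at step $l$. Therefore
$$\sum_{k<K}(2k+1)M_{kl}\le x_l\le(1+O(1/K))\,\epsilon\,\frac{a_l}{a_K}\,l^{4|s_0|}\qquad(l>K).\tag{10}$$

*Column sums.* Let $W=\sum_{K<l\le K^3}(2l+1)a_lt_l$. We have
$$l(\nu+l)a_{l-1}+(l+1)(\nu-l-1)a_{l+1}=(\nu+1)\Big(\frac1{l-1}+\frac1{l+2}\Big)\ge(2l+1)(\nu+1)a_l .$$
Expand $yW$ by (6) and compare coefficients with this inequality. At the upper end of the sum a negative term is omitted and a positive one appears. At the lower end the term $a_K(K+1)(\nu+K+1)t_{K+1}$ is omitted, and on the nodes it equals $a_KK\delta\,t_{K-1}$. Thus
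$$(y-\nu-1)W+a_KK\delta\,t_{K-1}\in\mathcal P .$$

Put $w_k=\mathcal G(t_kW)$, so that $w_K=0$. Multiplying by $t_k$ and applying $\mathcal G$ gives, for $k<K$,
$$(k+1)(\nu+k+1)(w_{k+1}-w_k)\ge k(\nu-k)(w_k-w_{k-1})-a_KK\delta\lambda_{K-1}1_{k=K-1}.$$
The inequalities for $k<K-1$ show that $w_0\le\dots\le w_{K-1}$. The last one then gives
$$\sum_{K<l\le K^3}(2l+1)a_lM_{kl}=w_k\le\frac{a_K\delta\lambda_{K-1}}{\nu+K}=a_K\epsilon .\tag{11}$$

Apply Schur's test with the vectors $\sqrt{2k+1}$ and $\sqrt{2l+1}\,a_l$. By (7), (10) and (11), the rows $l\le K^3$ of $T$ have norm at most $(1+O(1/K))\epsilon$. By (10), the remaining rows have squared Hilbert–Schmidt norm at most
$$\sum_{l>K^3}(2l+1)x_l^2=O(\epsilon^2/K^2).$$
This proves (c), and completes Lemma 1. ∎

## 5. Construction of the multivariate copula

Fix $0<\theta<1/4$, and let $p$ be the largest even integer not exceeding $(1-2\theta)N$. Let $\mathcal M$ be the convex cone of bivariate marginal densities of finite exchangeable measures on $[0,1]^p$. We show that $c_\nu\in\mathcal M$. Since $\theta$ is arbitrary, this proves Theorem 2.

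Put $\eta=\epsilon^{1/10}$. Call a symmetric function $r$ on $J^2$ *negligible* if
$$|r|\lesssim\epsilon\kappa/\eta\qquad\text{and}\qquad\iint_{J^2}r^2/\kappa\lesssim\epsilon^2\eta .$$
We shall write $c_\nu$ as a sum of three members of $\mathcal M$. The first supplies the tails and the second the negative correlations. The third absorbs the negligible errors made by the other two.

### 5.1 Small perturbations of independence

**Lemma 2.** *For all large even $p$ the following holds. If $g$ is a probability density, and $h$ is symmetric with $\|h\|_\infty\le p^{-3/4}$ and $\|h\|_{L^2(g\otimes g)}\le p^{-1.01}$, then $(1+h)\,g\otimes g\in\mathcal M$.*

*Proof.* First let $f$ be a symmetric probability density with marginal $f_1$, and suppose that $f\ge\frac{p-2}{p-1}f_1\otimes f_1$. Draw $p/2$ independent pairs from the density $(p-1)f-(p-2)f_1\otimes f_1$, and shuffle the $p$ values. The bivariate marginal is $f$. After normalization, it follows that
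$$(1-e)\,g\otimes g\in\mathcal M\quad\text{for symmetric }e\text{ with }0\le e\le1/(2p).\tag{12}$$

Next normalize $(1+h)g\otimes g$, and replace $g$ by its marginal. This makes $\int h(u,v)g(v)\,dv=0$, and changes the bounds on $h$ by at most a constant factor.

Let the $U_i$ be independent with density $g$, and put $Z=2\sum_{i<j}h(U_i,U_j)$. The measure with density $(1+Z)_+\prod g(u_i)$ has bivariate marginal $(1+2h+e)\,g\otimes g$, where
$$0\le e\le p^2\Pr(|Z|>1\mid U_1,U_2).$$

We use the inequality of Giné, Latała and Zinn [14, Corollary 3.4]. For a bounded symmetric kernel centred in this way, and $n$ variables, it implies
$$\Pr\Big(\Big|\sum_{i<j}h(U_i,U_j)\Big|>x\Big)\le C\exp\Big[-\frac1C\min\Big\{\frac{x}{n\|h\|_2},\Big(\frac{x}{\sqrt n\,\|h\|_\infty}\Big)^{2/3},\Big(\frac x{\|h\|_\infty}\Big)^{1/2}\Big\}\Big]$$
with an absolute constant $C$. Apply this to the terms of $Z$ with $i,j\ge3$, and apply Hoeffding's inequality to the terms containing just one of $U_1,U_2$. Then $e$ is uniformly smaller than any power of $1/p$. Averaging $(1+2h+e)g\otimes g$ with (12) gives the result. ∎

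### 5.2 The tails

We construct $\Phi_1\in\mathcal M$ that equals $c_\nu$ outside $J^2$ and is negligible on $J^2$. Let $g_*$ be the uniform density on $[1/4,3/4]$.

First place two points according to the measure $\binom p2c_\nu$ restricted to $J^c\times J^c$. Draw the other points independently from $g_*$, and shuffle. The bivariate marginal is $c_\nu$ on $J^c\times J^c$. It is $O(p\nu\tau)g_*(v)$ on $J^c\times J$, and $O(p^2\nu\tau^2)g_*\otimes g_*$ on $J^2$.

When $v\in[1/4,3/4]$ we have $\kappa(u,v)\ge4^{-m}\ge\epsilon$. So by (5), the part $r(u,v)$ of $c_\nu$ still to be supplied on $J^c\times J$ is nonnegative. Its row integrals $\bar r(u)$ are at least $1/2$.

Now place one point according to the measure $p\,\bar r(u)\,du$ on $J^c$. Draw the others independently from $r(u,\cdot)/\bar r(u)$, and shuffle. This supplies $r$ exactly, and on $J^2$ it adds
$$(p-2)\int_{J^c}\frac{r(u,v)r(u,v')}{\bar r(u)}\,du\le4p\tau\nu^2\kappa(v,v').$$
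The inequality holds because one of $v,v'$ lies between $u$ and the other. Both contributions on $J^2$ are at most $\epsilon^2\kappa$, and so are negligible.

### 5.3 Localizing the correction

From now on all functions are restricted to $J$ or $J^2$. Divide $[\eta,1-\eta]$ into cells whose lengths on the logit scale lie between $\eta$ and $2\eta$. There are $\lesssim1/\eta$ cells, each of ordinary length $|A|\gtrsim\eta^2$. Within a cell or a product of cells, $g_j$ and $\kappa$ vary by factors $1+\tilde O(\eta)$.

Call two cells *near* if $\kappa\ge\eta$ at their midpoints. Let $\Delta_0$ be the average of $\Delta$ on each product of near cells, and zero elsewhere. By Lemma 1(b), $|\Delta-\Delta_0|\lesssim\epsilon\eta\kappa$ on these products. On the rest of $J^2$ we have $|\Delta|\lesssim\epsilon\kappa$, and the integral of $\kappa$ there is $\lesssim\eta$. So $\Delta-\Delta_0$ is negligible, and in particular has operator norm $o(\epsilon)$.

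Let $D=\sum_A1_{A\times A}/|A|$ be the kernel of the projection onto step functions, and put
$$\epsilon'=\frac{1-\theta}{p}\ge\frac{1-\theta}{1-2\theta}\,\epsilon .$$
By Lemma 1(c), $\Delta_0+\epsilon'D$ is positive definite on step functions.

Its matrix is banded, since cells lying between two near cells are near one another. Cholesky elimination from left to right preserves this pattern (compare [15]). Hence
$$\Delta_0+\epsilon'D=\sum_i\psi_i\otimes\psi_i ,$$
with one step function $\psi_i$ for each cell, supported on a run of mutually near cells. On the diagonal this identity gives $\sum_i\psi_i^2\lesssim\epsilon\eta^{-2}=\eta^8$. By the Cauchy–Schwarz inequality, $\sum_i|\psi_i|\lesssim\eta^{7/2}$.

Let $[u,v]$ be the run supporting $\psi_i$. By (5) and Lemma 1(b), $c^+(u,v)\ge\kappa(u,v)/3\ge\eta/6$. So $\omega_jg_j(u)g_j(v)\ge\eta/(6K)$ for some $j$. By Lemma 1(a), $\omega_jg_j\gtrsim\eta$ throughout $[u,v]$. Assign $i$ to one such $j$, and set
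$$f_j=g_j+\{(1-\theta)\omega_j\}^{-1/2}\sum_{i\text{ assigned to }j}\pm\psi_i$$
with independent fair signs. Then $f_j=g_j\{1+\tilde O(\eta^{5/2})\}$, so $f_j$ is nonnegative, and
$$(1-\theta)\sum_j\omega_j\,\mathrm E(f_j\otimes f_j)=(1-\theta)c^++\Delta_0+\epsilon'D .\tag{13}$$

### 5.4 Stratified sampling

Stratification removes the unwanted term $\epsilon'D$. Fix $j$ and the signs. Let $G_j$ be the union of the cells at whose midpoints $g_j\ge\eta$. By Lemma 1(a),
$$\int_{J\setminus G_j}f_j\lesssim\eta,\qquad\int_{G_j}f_j=1+\tilde O(\eta).$$
For a cell $A\subset G_j$ put $q_A=\int_Af_j\big/\int_{G_j}f_j$, so that $q_A\gtrsim\eta^3$.

Use systematic sampling to choose integers $n_A$ with sum $p$, with $\mathrm E\,n_A=pq_A$ and $|n_A-pq_A|<1$. Draw $n_A$ independent points from $f_j$ restricted to $A$, and shuffle all the points. Then replace each point independently, with probability $\int_{J\setminus G_j}f_j\big/\int_Jf_j$, by a draw from $f_j$ restricted to $J\setminus G_j$.

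Multiplied by $(1-1/p)(\int_Jf_j)^2$, the resulting bivariate marginal is
$$\Big\{1-\frac{1_{A=B}}{pq_A}+\frac{\operatorname{cov}(n_A,n_B)}{p^2q_Aq_B}\Big\}f_j\otimes f_j\quad\text{on }A\times B\subset G_j^2 ,$$
and $(1-1/p)f_j\otimes f_j$ elsewhere. Average over the signs, and sum with weights $(1-\theta)\omega_j$. Call the result $\Phi_2\in\mathcal M$. It differs from (13) in three ways.

- The covariance terms are $\lesssim\epsilon\eta^4\kappa$, and so are negligible.
- The terms $p^{-1}f_j\otimes f_j$ outside $G_j^2$ have a weighted sum that is $\lesssim\epsilon\kappa$, with integral $\lesssim\epsilon\eta$. This sum is negligible.
- On $A\times A$ we have subtracted
$$\frac{\epsilon'}{|A|}\{1+\tilde O(\eta)\}\sum_{j:\,A\subset G_j}\omega_jg_j(u).$$
Integrating Lemma 1(b) gives $\sum_j\omega_jg_j=1+\tilde O(\epsilon)$ on $J$, and the omitted indices contribute $O(\eta)$. So the quantity subtracted is $\epsilon'D+\tilde O(\epsilon\eta D)$. The error is negligible, because $D\lesssim\kappa/\eta^2$ and $\iint D^2/\kappa\lesssim1/\eta$.

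Thus $\Phi_2$ equals $(1-\theta)c^++\Delta_0$, apart from a negligible function.

### 5.5 The remainder

The function $c_\nu-\Phi_1-\Phi_2$ vanishes outside $J^2$. On $J^2$ it equals $\theta c^++r$, with $r$ negligible. Put $h=r/(\theta c^+)$, so that it becomes
$$\theta\sum_j\omega_j(1+h)\,g_j\otimes g_j .$$
Since $c^+\ge\kappa/3$ and $g_j\otimes g_j\lesssim\kappa$, we have
$$\|h\|_\infty\lesssim\epsilon^{0.9},\qquad\|h\|_{L^2(g_j\otimes g_j)}\lesssim\epsilon^{1.05}.$$
Lemma 2 applies to each term, after $g_j$ has been normalized on $J$.

Hence $c_\nu\in\mathcal M$. The corresponding exchangeable measure has mass one and uniform marginals, and is the required copula. This completes the proof of Theorem 2. ∎

## 6. Examples

For $\nu=3/2$, $5/2$ and $7/2$ the values of $N$ are $35$, $231$ and $1287$. Thus 37 variables cannot all have order $3/2$ in pairs, although orders 1 and 2 are possible for any number of variables.

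Order 2 is the Farlie–Gumbel–Morgenstern copula with $\rho_s=1/3$. For large $p$, its window of admissible orders runs from about $2-12/p$ to about $2+60/p$.

The bound $N+1$ can be attained exactly. Take $\nu=1/2$, so that $N=3$. Let $(a,b,c)$ be uniform on the sphere, and form the four vectors $(\pm a,\pm b,\pm c)$ with an even number of minus signs. Apply one independent uniform rotation to all four. For each pair, $B$ is one of $a^2,b^2,c^2$, and so has density $t^{-1/2}/2$. Hence $p^*(1/2)=4$.

The bound is not always attained. For $\nu=1/3$ it allows three variables, but their sum would have to equal $3/2$. This is impossible because $c_\nu$ is positive near the origin.

## 7. Conclusions

The order of Baker's copula can be treated as a continuous parameter for two variables. This gives a family that covers the whole range of Spearman's correlation and is simple to simulate. The full multivariate copula exists only for whole sample sizes.

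Between these extremes, a fractional order can be shared by all pairs among a finite, exponentially large number of variables. Asymptotically that number is the reciprocal of the magnitude of the first negative eigenvalue.

The exact value of $p^*(\nu)$ at a general fixed order has not been determined, and for $\nu<1$ only the upper bound and the two examples have been given. It would be interesting to know whether $p^*(\nu)=\lfloor N\rfloor+1$ for every non-integer $\nu>1$.
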